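\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\MA{\mathbb{M}_{\alpha}}
\def\ML{\mathbb{M}_{LV}}
\def\MC{\mathbb{M}_{CL}}
\def\MG{\mathbb{M}_{AP}}

\title{Truthful and Approximately Fair Mechanisms for\\ Maximum Vertex-Weighted Bipartite $b$-matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether a deterministic truthful mechanism for the Maximum Vertex-weighted $b$-Matching (MVbM) problem can be fair. The tasks have public and common values, while each agent can hide some of its edges and part of its capacity. The known truthful mechanism may give every task to one agent, and round robin is manipulable. We show that truthfulness, fairness, and efficiency are compatible up to constant factors, for any number of agents and tasks. For every $\alpha\in(0,\frac12)$, we define a deterministic truthful mechanism $\MA$ that is $\alpha$-approximately envy-free up to one task and whose approximation ratio depends only on $\alpha$. The ratio is at most $12$ for $\alpha=\frac14$. When no capacity is binding, $\MA$ attains a $1-2\alpha$ fraction of the optimal welfare. A second deterministic truthful mechanism gives every agent $\frac16$ of its maximin share and, when no capacity is binding, attains half of the optimal welfare. Both mechanisms run in polynomial time and may leave tasks unassigned. Finally, we extend the truthfulness and the envy guarantee of $\MA$ to the case in which the public values depend on the agent and the agents can report non-existing edges.
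\end{abstract}

\section{Introduction}

A department that prepares for a research assessment has to credit each of its publications to at most one of the authors, and no author can be credited with more than a given number of publications. The score of every publication is known, but the department relies on the authors to say which ones they are willing to answer for. A company that assigns projects to qualified workers is in the same position. In both cases, the institution wants a high total score and honest reports. It also needs an outcome that it can defend to its staff. A rule that credits all the joint work of two colleagues to the same person is hard to defend, however good its total score is.

Auricchio and Zhang \cite{AZ} modelled these situations as a Maximum Vertex-weighted $b$-Matching (MVbM) problem in which the agents can hide edges. They proved that a greedy mechanism, called $\MG$, is truthful, and that its approximation ratio of $2$ is the best possible for deterministic truthful mechanisms (see also \cite{AMZ}). However, $\MG$ is a serial dictatorship: the first agent fills its capacity before anyone else is served. Fairness and envy-freeness were left in \cite{AZ} as open directions. The usual remedy is to let the agents pick in turns, but this destroys truthfulness already with three agents (Example~\ref{ex:rr}).

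\paragraph*{Truthfulness in fair allocation problems.}
The two standard fairness criteria for indivisible goods are envy-freeness up to one good (EF1) \cite{Lipton,Budish} and the maximin share (MMS) \cite{Budish}. For private additive values, both conflict with deterministic truthfulness. With two agents, a truthful mechanism that allocates all the $m$ goods cannot be EF1 for large $m$, and it guarantees only an $O(1/m)$ fraction of the MMS \cite{ABCM}. For any number of agents, every truthful, neutral, and non-bossy mechanism is a serial dictatorship with fixed quotas on strict valuations, even if goods can be discarded \cite{BM}. For this reason, recent works consider mechanisms that are truthful only in expectation \cite{BT,BFM}, for which a constant fraction of the MMS is now known to be attainable \cite{MTW}.

Deterministic positive results are known on restricted domains. For binary and matroid rank valuations, there are truthful mechanisms that are EF1 and maximize the welfare \cite{HPPS,BEF}. These cover our problem when all the tasks have the same value. Other positive results concern leveled valuations \cite{CC} and public rankings \cite{ABM}. Neither applies here, since a hidden task drops to value zero and to the bottom of the agent's ranking. Valuations in which each good is worth either a common value or zero are called restricted additive, and their fair allocation has been studied both offline \cite{ARS} and online \cite{BMS}. Mechanisms with public values and private edges go back to Dughmi and Ghosh \cite{DG}, and this line of work focuses on the welfare \cite{CGL,CKST}. To the best of our knowledge, for tasks of arbitrary values and any number of agents, no deterministic truthful mechanism was known that approximates both EF1 and the welfare within constant factors, nor one that guarantees a constant fraction of the MMS.

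\begin{table}[t]
\centering
\caption{The mechanism of \cite{AZ} and our two main mechanisms. All three are deterministic. The column ``slack'' refers to inputs in which every agent's capacity is at least its degree.}
\label{tab}
\medskip
\begin{tabular}{c|c|c|c|c}
\toprule
 & Truthful & Fairness & $ar$ (any capacities) & $ar$ (slack)\\
\midrule
$\MG$ \cite{AZ} & Yes & none & $2$ & $1$\\[2pt]
$\MA$, $0<\alpha<\frac12$ & Yes & $\alpha$-EF1 & $\le 2+\frac{1+\alpha}{\alpha(1-2\alpha)}$ & $\le\frac{1}{1-2\alpha}$\\[4pt]
$\ML$ & Yes & $\frac16$-MMS & no guarantee & $\le 2$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph*{Our Contributions.}
We work in the framework of \cite{AZ}: the values are public and common, and the agents can hide edges and understate their capacity. Our main result is a family of deterministic truthful mechanisms $\MA$, with $\alpha\in(0,\frac12)$, that are $\alpha$-EF1 and have a constant approximation ratio. None of the constants depends on the number of agents, the number of tasks, the values, or the capacities. When the capacities are slack, the welfare can be brought arbitrarily close to the optimum while the envy stays within a constant factor.

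In $\MA$, each agent picks from the tasks that survive in a simulation run \emph{without that agent}. This yields truthfulness. The difficulty is that $n$ different simulations might offer the same task to two agents. We design a schedule under which no task is picked twice, and the same property of the schedule bounds the envy.

We then define a second deterministic truthful mechanism, $\ML$, that gives every agent $\frac16$ of its MMS. For at most three agents with public slack capacities, we observe that exact EF1 is compatible with truthfulness and optimality. Finally, we show that $\MA$ remains truthful and $\alpha$-EF1 with agent-dependent public values and false edges. Table~\ref{tab} collects the main guarantees. We do not claim that the constants are tight, and we do not settle whether exact EF1 is compatible with truthfulness and a constant approximation ratio for any number of agents.

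\section{Preliminaries}

In this section, we fix the notation and recall a basic property of picking sequences.

\medskip\noindent{\bf The Maximum Vertex-weighted $b$-Matching Problem.}
Let $G=(A\cup T,E)$ be a bipartite graph with agents $A=\{a_1,\dots,a_n\}$ and tasks $T=\{t_1,\dots,t_m\}$. Agent $a_i$ is connected to the set $T_i\subseteq T$ and has capacity $b_i\in\{1,\dots,m\}$. Task $t_j$ has value $q_j>0$, and we set $q(S)=\sum_{t_j\in S}q_j$. We identify a $b$-matching $\mu$ with a tuple $(X_1,\dots,X_n)$ of disjoint sets such that $X_i\subseteq T_i$ and $|X_i|\le b_i$. The MVbM problem asks to maximize the welfare $w(\mu)=\sum_i q(X_i)$. We say that the capacities are \emph{slack} if $b_i\ge |T_i|$ for every $i$.

We order the tasks by decreasing value and break ties by index. We write $t\succ t'$, and say that $t$ is \emph{better}, if $t$ comes first. A \emph{prefix} of $a_i$ is a set consisting of the $h$ best tasks of $T_i$, for some $h\ge0$.

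\medskip\noindent{\bf Picking Sequences.}
A picking sequence $\sigma$ is a finite sequence of agents, whose entries we call \emph{turns}. Starting from $T$, every turn of $a_i$ removes the best remaining task of $T_i$, if there is one. We denote with $R(\sigma)$ the set of tasks left at the end. The following stability property is folklore; see \cite{CSS} for related monotonicity results.

\begin{lemma}\label{lem:stab}
If $\sigma'$ is obtained from $\sigma$ by deleting $d$ turns, then $R(\sigma)\subseteq R(\sigma')$ and $|R(\sigma')\setminus R(\sigma)|\le d$.
\end{lemma}

\begin{proof}
It suffices to consider $d=1$. Right after the deleted turn, the sets $S$ and $S'$ left in the two runs satisfy $S\subseteq S'$ and $|S'\setminus S|\le1$. We check that a turn of any agent $a_i$ preserves this relation. If $S'\cap T_i$ is empty, nothing changes. If its best task lies in $S$, both runs remove that task. Otherwise, $S'$ loses its extra task and becomes equal to the old $S$, while $S$ loses at most one task.
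\end{proof}

\section{The Game-Theoretical Framework}

In this section, we describe the strategies of the agents, the criteria by which we evaluate a mechanism, and the mechanism $\MA$.

\medskip\noindent{\bf The Strategy Space of the Agents.}
A mechanism maps the reports of the agents to a $b$-matching of the reported instance. The utility of $a_i$ is $q(X_i)$. As in \cite{AZ}, in the Edge Manipulation Setting (EMS) the capacities are public and $a_i$ reports any $T_i'\subseteq T_i$. In the Edge and Capacity Manipulation Setting (ECMS), it also reports a positive capacity $b_i'\le b_i$. A mechanism is \emph{truthful} if, whatever the others report, no agent can get a higher utility than the one it gets from its true report. Truthfulness in the ECMS implies truthfulness in the EMS, so \textbf{we work in the ECMS unless we specify otherwise}.

\medskip\noindent{\bf Envy.}
For $S\subseteq T$, let $v_i(S)$ be the largest value of a subset of $S\cap T_i$ with at most $b_i$ tasks. Equivalently,
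\begin{equation}\label{eq:layer}
v_i(S)=\int_0^\infty\min\{b_i,\,|S\cap T_i\cap T^\theta|\}\,d\theta,\qquad\text{where } T^\theta:=\{t_j: q_j\ge\theta\}.
\end{equation}
A $b$-matching is \emph{$\alpha$-EF1} if, for all $i\neq k$ with $X_k\ne\emptyset$, there is $t\in X_k$ such that $v_i(X_i)\ge\alpha\, v_i(X_k\setminus\{t\})$. It is \emph{EF1} if this holds with $\alpha=1$.

\medskip\noindent{\bf Maximin Share.}
We set $MMS_i:=\max\min_{k} v_i(S_k)$, where the maximum is over the partitions $(S_1,\dots,S_n)$ of $T$ into $n$ possibly empty sets. A $b$-matching is \emph{$\alpha$-MMS} if $v_i(X_i)\ge\alpha\, MMS_i$ for every $i$. A mechanism has one of these fairness properties if its output has it on every truthful input.

\medskip\noindent{\bf Approximation Ratio.}
We denote with $ar(\mathbb{M})$ the supremum, over the truthful inputs, of the ratio between the optimal welfare and the welfare of the output of $\mathbb{M}$.

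\medskip
The two most natural mechanisms fail for opposite reasons.

\begin{example}\label{ex:rr}
Suppose that two agents of capacity $m\ge2$ are connected to all the tasks. Then $\MG$ gives everything to $a_1$, so it is neither $\alpha$-EF1 nor $\alpha$-MMS for any $\alpha>0$.

Round robin, in which the agents cyclically pick one task each, is EF1 for additive values \cite{CKMPSW}, but it is not truthful in our framework. Let $(q_1,q_2,q_3)=(4,3,2)$, $T_1=\{t_1,t_2,t_3\}$, $T_2=\{t_2\}$, $T_3=\{t_1,t_3\}$, and let all the capacities be $3$. Under truthful reports, $a_i$ gets $t_i$. If $a_1$ hides $t_1$, it picks $t_2$ before $a_2$ does. Then $a_3$ picks $t_1$, so that $t_3$ is still there at the second turn of $a_1$. The utility of $a_1$ grows from $4$ to $5$.
\end{example}

\noindent{\bf The Mechanism $\MA$.}
In Example~\ref{ex:rr}, the first pick of $a_1$ changes what $a_1$ finds at its second turn. We cut this link by computing the options of each agent in its absence. Removing an agent to obtain truthfulness, and paying for it by discarding resources, is a known principle, used for instance for divisible goods in \cite{CGG}. What we need is a schedule that makes it feasible and loses only a constant factor.

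Fix $\alpha\in(0,\frac12)$. Let $B_0=C_0=0$ and, for $r\ge1$, let
\[
B_r:=\lfloor B_{r-1}/\alpha\rfloor+1,\qquad C_r:=2C_{r-1}+B_r .
\]
Setting $\kappa:=1/(1-2\alpha)$, we have
\begin{equation}\label{eq:growth}
\frac{B_{r-1}}{\alpha}<B_r\le \frac{B_{r-1}}{\alpha}+1\qquad\text{and}\qquad C_r\le\kappa B_r .
\end{equation}
The last bound follows by induction, since $C_r\le(2\alpha\kappa+1)B_r=\kappa B_r$.

The \emph{quota} of $a_i$ at round $r$ is $\beta_{i,r}:=\min\{B_r,b_i\}$, and its \emph{last round} is $\rho_i:=\min\{r: B_r\ge b_i\}$. We call a pair $(i,r)$, with $r\ge1$, a \emph{slot}. Slots are ordered by round. Within a round, they are ordered by increasing $i$ if $r$ is odd and by decreasing $i$ if $r$ is even. This order does not depend on the reports. The \emph{schedule} $\sigma$ is the picking sequence in which slot $(i,r)$ holds $c_{i,r}$ consecutive turns of $a_i$, where
\[
c_{i,r}:=\begin{cases}C_{r-1}+B_r&\text{if } r<\rho_i,\\ C_r+b_i&\text{if } r=\rho_i,\\ 0&\text{if } r>\rho_i.\end{cases}
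\]
Notice that
\begin{equation}\label{eq:turns}
c_{i,r}\ge C_{r-1}+\beta_{i,r}\quad\text{if } r\le\rho_i,\qquad\qquad \sum_{s=1}^{r}c_{i,s}=C_r\quad\text{if } r<\rho_i .
\end{equation}
The turns of $\sigma$ are only simulated and do not assign any task. Let $\sigma_{<(k,r)}$ be the part of $\sigma$ that precedes slot $(k,r)$. A superscript $-i$ means that the turns of $a_i$ are deleted. The \emph{pool} of $a_i$ at round $r$ is
\[
P_i^r:=R\big(\sigma^{-i}_{<(i,r)}\big).
\]
The pools are nested, that is $P_i^1\supseteq P_i^2\supseteq\cdots$, and they do not depend on the report of $a_i$. For $h\ge1$, let $r(h):=\min\{r:B_r\ge h\}$. The mechanism $\MA$ is defined by Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{The mechanism $\MA$}\label{alg:main}
\textbf{Input}: the values $q_j$ and the reports $(T_i,b_i)$, $i=1,\dots,n$.\\
\textbf{Output}: the sets $X_1,\dots,X_n$.
\begin{algorithmic}[1]
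\FOR{each agent $a_i$}
\STATE compute the pools $P_i^1,\dots,P_i^{\rho_i}$ and set $X_i\leftarrow\emptyset$;
\FOR{$h=1,\dots,b_i$}
\STATE add to $X_i$ the best task of $(P_i^{r(h)}\cap T_i)\setminus X_i$, if there is one;
\ENDFOR
\ENDFOR
\STATE \textbf{return} $(X_1,\dots,X_n)$;
\end{algorithmic}
\end{algorithm}

We say that the task added at step $h$ is \emph{picked in slot} $(i,r(h))$. We denote with $X_i^r$ the set $X_i$ after the first $\beta_{i,r}$ steps, so that $X_i^0=\emptyset$. There are $O(\log m)$ non-empty rounds, and at most $m$ turns of each slot have an effect. Hence $\MA$ runs in polynomial time for every rational $\alpha$.

\section{The Feasibility and the Truthfulness of $\MA$}

In this section, we show that $\MA$ never assigns a task twice and that it is truthful. Given a prefix $U$ of $a_i$ and a round $r\le\rho_i$, we say that $a_i$ \emph{exhausts $U$ at round $r$} if $P_i^r\cap U\subseteq X_i^r$.

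\begin{lemma}\label{lem:greedy}
Every agent $a_i$ picks its tasks from the best to the worst. Moreover, for $1\le r\le\rho_i$:
\begin{enumerate}
\item[(i)] if $t\in X_i^r$, then $a_i$ exhausts at round $r$ the prefix whose worst task is $t$;
\item[(ii)] if $a_i$ does not exhaust a prefix $U$ at round $r$, then $X_i^r\subseteq U$ and $|X_i^r|=\beta_{i,r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since the pools are nested, a task that is a candidate at some step was a candidate at all the earlier steps. This gives the first claim. Now let $u\in(P_i^r\cap T_i)\setminus X_i^r$. Then $u$ was a candidate at each of the first $\beta_{i,r}$ steps, so each of these steps added a task better than $u$. Both (i) and (ii) follow.
\end{proof}

The next lemma is the core of the analysis. Once an agent exhausts a prefix in its own simulation, the whole prefix disappears from the other simulations before it can be offered to anyone else.

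\begin{lemma}\label{lem:cover}
Suppose that $a_k$ exhausts its prefix $U$ at round $r\le\rho_k$. Let $i\neq k$ and let $(i,s)$ be a slot after $(k,r)$ with $s\le\rho_i$. Then $P_i^s\cap U=\emptyset$.
\end{lemma}

\begin{proof}
Let $d$ be the number of turns of $a_i$ before slot $(k,r)$. We compare the simulation without $a_i$ and the one without $a_k$ through the simulation without both. By Lemma~\ref{lem:stab},
\[
R\big(\sigma^{-i}_{<(k,r)}\big)\subseteq R\big(\sigma^{-i,-k}_{<(k,r)}\big)\qquad\text{and}\qquad \Big|R\big(\sigma^{-i,-k}_{<(k,r)}\big)\setminus P_k^r\Big|\le d .
\]
By hypothesis, $|P_k^r\cap U|\le\beta_{k,r}$. Thus, when the run of $\sigma^{-i}$ reaches slot $(k,r)$, at most $\beta_{k,r}+d$ tasks of $U$ are left. Since $U$ is a prefix of $a_k$, every turn of $a_k$ removes a task of $U$ as long as one is left. It is then enough to find $\beta_{k,r}+d$ turns of $a_k$ that lie in slot $(k,r)$ or later, and before slot $(i,s)$. There are three cases, in each of which we use \eqref{eq:turns}.
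\begin{enumerate}
\item Slot $(i,r)$ comes after $(k,r)$. Then $r-1<s\le\rho_i$, so $d=C_{r-1}$. Slot $(k,r)$ holds at least $C_{r-1}+\beta_{k,r}$ turns.
\item Slot $(i,r)$ comes before $(k,r)$, and $r=\rho_k$. Then $r<s\le\rho_i$, so $d=C_r$. Slot $(k,r)$ holds $C_r+b_k=C_r+\beta_{k,r}$ turns.
\item Slot $(i,r)$ comes before $(k,r)$, and $r<\rho_k$. Again $s\ge r+1$ and $d=C_r$. The order is reversed in round $r+1$, so slot $(k,r+1)$ precedes $(i,r+1)$ and hence $(i,s)$. It holds at least $C_r+\beta_{k,r+1}\ge C_r+\beta_{k,r}$ turns.\qedhere
\end{enumerate}
\end{proof}

\begin{thm}\label{thm:feas}
For every $\alpha\in(0,\frac12)$, the output of $\MA$ is a $b$-matching.
\end{thm}

\begin{proof}
By construction, $X_i\subseteq T_i$ and $|X_i|\le b_i$. Toward a contradiction, assume that a task $t$ is picked in slot $(k,r)$ and in a later slot $(i,s)$, with $i\neq k$. By Lemma~\ref{lem:greedy}(i), agent $a_k$ exhausts at round $r$ a prefix that contains $t$. By Lemma~\ref{lem:cover}, we have $t\notin P_i^s$, a contradiction.
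\end{proof}

Next, we show that the greedy picks are the best use that an agent can make of its pools.

\begin{lemma}\label{lem:dom}
Let $p\le b_i$ and let $z_1\succ\dots\succ z_p$ be tasks such that $z_h\in P_i^{r(h)}\cap T_i$ for every $h$. If $a_i$ reports truthfully, then, at every step $h\le p$, it picks a task $x_h\succeq z_h$.
\end{lemma}

\begin{proof}
We use induction on $h$. For $\ell<h$, we have $x_\ell\succeq z_\ell\succ z_h$. Thus $z_h$ has not been picked and is a candidate at step $h$.
\end{proof}

\begin{thm}\label{thm:truth}
For every $\alpha\in(0,\frac12)$, the mechanism $\MA$ is truthful.
\end{thm}

\begin{proof}
Fix the reports of the other agents, and hence the pools of $a_i$. Let $z_1\succ\dots\succ z_p$ be the tasks that $a_i$ gets by reporting $T_i'\subseteq T_i$ and $b_i'\le b_i$. Task $z_h$ is picked at a step $h'\ge h$, so $z_h\in P_i^{r(h')}\subseteq P_i^{r(h)}$. By Lemma~\ref{lem:dom}, the truthful report yields at least the same value.
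\end{proof}

In the second instance of Example~\ref{ex:rr}, the simulation without $a_1$ lets $a_2$ remove $t_2$ and lets $a_3$ remove $t_1$ and $t_3$, all before slot $(1,2)$. Hence $P_1^2=\emptyset$ whatever $a_1$ reports, and hiding $t_1$ lowers its utility from $4$ to $3$.

\section{The Envy and the Approximation Ratio of $\MA$}

In this section, we prove the fairness and the efficiency guarantees of $\MA$. Both hold separately at every value threshold. We use the following consequence of Lemma~\ref{lem:greedy}(ii). For every prefix $U$ of $a_i$, exactly one of two cases occurs.
\begin{enumerate}
\item[(E)] There is a first round $r\le\rho_i$ at which $a_i$ exhausts $U$. Then $X_i^{r-1}\subseteq U$ and $|X_i^{r-1}|=B_{r-1}$.
\item[(S)] Agent $a_i$ exhausts $U$ at no round $r\le\rho_i$. Then $|X_i\cap U|=b_i<|U|$.
\end{enumerate}
In particular, case (S) never occurs when the capacities are slack.

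\begin{thm}\label{thm:envy}
For every $\alpha\in(0,\frac12)$, the mechanism $\MA$ is $\alpha$-EF1.
\end{thm}

\begin{proof}
Let $i\ne k$. If $X_k\cap T_i=\emptyset$, there is nothing to prove. Otherwise, let $t$ be the best task of $X_k\cap T_i$. By \eqref{eq:layer}, it suffices to show that every prefix $U$ of $a_i$ satisfies
\[
|X_i\cap U|\ge\alpha\min\{b_i,\,|(X_k\setminus\{t\})\cap U|\}.
\]
This is clear in case (S), and also when $X_k\cap U=\emptyset$. Let us then assume that case (E) holds with round $r$ and that $X_k\cap U\neq\emptyset$, so that $t\in U$. By Lemma~\ref{lem:cover}, with the roles of $i$ and $k$ exchanged, agent $a_k$ picks no task of $U$ after slot $(i,r)$. Hence $|X_k\cap U|\le B_r$. From \eqref{eq:growth}, we get
\[
|(X_k\setminus\{t\})\cap U|\le B_r-1\le \frac{B_{r-1}}{\alpha}\le\frac{|X_i\cap U|}{\alpha}.\qedhere
\]
\end{proof}

To bound the number of tasks that are lost, we run the schedule $\sigma$ with all the agents present and charge every removed task to the agent that removes it. Let
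\[
K_\alpha:=2+\kappa\Big(1+\frac1\alpha\Big)=2+\frac{1+\alpha}{\alpha(1-2\alpha)} .
\]

\begin{lemma}\label{lem:count}
Let $W\subseteq T$ be such that $U_i:=W\cap T_i$ is a prefix of $a_i$ for every $i$, and let $y$ be the number of tasks of $W$ matched by $\MA$. Then every $b$-matching matches at most $K_\alpha\, y$ tasks of $W$. If the capacities are slack, it matches at most $\kappa y$ of them.
\end{lemma}

\begin{proof}
We first observe that
\begin{equation}\label{eq:star}
\text{if $a_i$ exhausts a prefix $U$ at round $r$, no task of $U$ survives slot $(i,r)$ in the run of $\sigma$.}
\end{equation}
Indeed, $R(\sigma_{<(i,r)})\subseteq P_i^r$ by Lemma~\ref{lem:stab}. So the tasks of $U$ that are left before the slot belong to $X_i^r$, and there are at most $\beta_{i,r}\le c_{i,r}$ of them.

Let $y_i:=|X_i\cap U_i|$, so that $y=\sum_i y_i$ by Theorem~\ref{thm:feas}. Let $D_i$ be the number of tasks of $W$ removed by the turns of $a_i$ in the run of $\sigma$. All these tasks belong to $U_i$.

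Suppose that case (E) holds for $U_i$ with round $r$. Agent $a_i$ has $C_{r-1}$ turns before slot $(i,r)$. No task of $X_i^{r-1}$ is left when this slot starts. For $r\ge2$, this follows from Lemma~\ref{lem:greedy}(i) and \eqref{eq:star}, applied at round $r-1$ to the worst task of $X_i^{r-1}$. Thus the tasks of $U_i$ that are left belong to $(X_i^r\cap U_i)\setminus X_i^{r-1}$, and there are at most $y_i-B_{r-1}$ of them. By \eqref{eq:growth},
\[
D_i\le C_{r-1}+(y_i-B_{r-1})\le\kappa B_{r-1}+(y_i-B_{r-1})\le\kappa y_i .
\]

Suppose now that case (S) holds, so that $y_i=b_i$. We have $B_{\rho_i-1}\le b_i-1$, and hence $B_{\rho_i}\le b_i/\alpha$ by \eqref{eq:growth}. Counting all the turns of $a_i$, we get
\[
D_i+b_i\le C_{\rho_i-1}+C_{\rho_i}+2b_i\le\Big(\kappa+\frac\kappa\alpha+2\Big)b_i=K_\alpha\,y_i .
\]

Consider any $b$-matching. By \eqref{eq:star}, the tasks of $W$ that it gives to agents in case (E) are all removed in the run of $\sigma$, so there are at most $\sum_{i=1}^n D_i$ of them. An agent $a_i$ in case (S) gets at most $b_i$ tasks. The number of matched tasks of $W$ is therefore at most
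\[
\sum_{i\text{ in (E)}}D_i+\sum_{i\text{ in (S)}}(D_i+b_i)\le\kappa\sum_{i\text{ in (E)}}y_i+K_\alpha\sum_{i\text{ in (S)}}y_i .
\]
Both claims follow, since $\kappa\le K_\alpha$ and no agent is in case (S) when the capacities are slack.
\end{proof}

\begin{thm}\label{thm:welfare}
For every $\alpha\in(0,\frac12)$, we have $ar(\MA)\le 2+\frac{1+\alpha}{\alpha(1-2\alpha)}$. On inputs with slack capacities, $\MA$ attains at least a $1-2\alpha$ fraction of the optimal welfare.
\end{thm}

\begin{proof}
The welfare of a $b$-matching is the integral over $\theta>0$ of the number of its tasks that lie in $T^\theta$. We apply Lemma~\ref{lem:count} with $W=T^\theta$ and integrate.
\end{proof}

For instance, $\mathbb{M}_{1/4}$ is truthful and $\frac14$-EF1, and its approximation ratio is at most $12$. The ratio is at most $2$ on inputs with slack capacities.

\section{The Maximin Share}

Bounded envy does not imply a constant fraction of the MMS, since even an EF1 allocation may give an agent only a $\frac1n$ fraction of it \cite{CKMPSW}. In this section, we define a different truthful mechanism, $\ML$, that guarantees a constant fraction. Each agent gets a level that depends only on its own report, and the lower levels are served first. By hiding edges, an agent may be served earlier, but it is then allowed to reserve less.

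\medskip\noindent{\bf The Levels.}
Let $p_1\ge p_2\ge\cdots$ be the values of the tasks in $T_i$, followed by zeros. We set
\[
s_i:=\min_{0\le h\le n-1}\ \frac{1}{n-h}\sum_{j=h+1}^{h+(n-h)b_i}p_j .
\]
This is a version with capacities of the truncated proportional share of \cite{BEF2}. We have $s_i\ge MMS_i$. Indeed, there are $n$ disjoint subsets of $T_i$, each with at most $b_i$ tasks and value at least $MMS_i$, and at least $n-h$ of them avoid the $h$ best tasks.

The \emph{level} $L_i$ is the largest number $2^z$, with $z\in\mathbb{Z}$, such that $3\cdot 2^z\le s_i$. If $s_i=0$, we set $L_i=0$. Then $L_i\ge s_i/6$. Moreover, $L_i$ cannot increase when $a_i$ hides edges or lowers its capacity.

For $L>0$, a set of tasks is \emph{$L$-light} in either of two cases: it has at most two tasks and value at most $2L$, or its values add up to at most $2L$ after each is rounded up to a multiple of $\frac{L}{2m}$. The only $0$-light set is the empty one. Every $L$-light set has value at most $2L$. The rounding serves only to obtain a polynomial running time.

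\begin{algorithm}[ht]
\caption{The mechanism $\ML$}\label{alg:lv}
\textbf{Input}: the values $q_j$ and the reports $(T_i,b_i)$, $i=1,\dots,n$.\\
\textbf{Output}: the sets $X_1,\dots,X_n$.
\begin{algorithmic}[1]
\STATE sort the agents by increasing level, breaking ties by index;
\FOR{each agent $a_i$, in this order}
\STATE $n_i\leftarrow$ the number of agents not yet served, including $a_i$;
\STATE $S_i\leftarrow$ the set of tasks of $T_i$ not reserved by earlier agents;
\STATE $a_i$ reserves a most valuable set $Y_i$ among\\
\quad (a) the $L_i$-light subsets of $S_i$ with at most $b_i$ tasks, and\\
\quad (b) the singleton containing the $n_i$-th best task of $S_i$, if $|S_i|\ge n_i$;
\STATE $F_i\leftarrow$ a most valuable set of at most $b_i$ tasks of $S_i$ that no later agent reports;
\STATE $X_i\leftarrow$ the more valuable of $Y_i$ and $F_i$;
\ENDFOR
\STATE \textbf{return} $(X_1,\dots,X_n)$;
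\end{algorithmic}
\end{algorithm}

The mechanism is defined by Algorithm~\ref{alg:lv}. Ties are broken by a fixed rule, so that $Y_i$ depends only on $(S_i,b_i,L_i,n_i)$. We stress that $Y_i$ stays reserved even if $a_i$ receives $F_i$. The output is a $b$-matching because, for every later agent $a_k$, the set $S_k$ is disjoint from both $Y_i$ and $F_i$. For rational values, the best option of type (a) is found in polynomial time by dynamic programming over the number of tasks and the rounded value, which takes at most $4m+1$ relevant values.

The next proof uses the standard split between large and small tasks from the MMS literature; see, e.g., \cite{GHSSY}.

\begin{lemma}\label{lem:level}
For every agent, $q(Y_i)\ge L_i$.
\end{lemma}

\begin{proof}
Let $L=L_i$. We may assume that $L>0$ and that at most $n_i-1$ tasks of $S_i$ have value at least $L$, since otherwise option (b) suffices. Suppose that $c$ earlier agents used an option of type (a), so that $n-n_i-c$ used option (b). Let $H$ contain the tasks reserved through option (b) by the earlier agents and the tasks of $S_i$ of value at least $L$. Then $|H|\le h:=n-c-1$.

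Let $Z$ consist of the $(c+1)b_i$ best tasks of $T_i\setminus H$, or of all of them if there are fewer. By the definition of $s_i$, we have $q(Z)\ge(c+1)s_i\ge3(c+1)L$. The earlier agents have level at most $L$, so their options of type (a) have total value at most $2cL$. Hence $Z\cap S_i$ has value at least $(c+1)L$ and contains at most $(c+1)b_i$ tasks, each of value less than $L$. It follows that $Z\cap S_i$ has a subset of at most $b_i$ tasks and value at least $L$.

Collect the tasks of $Z\cap S_i$ from the best one on, and stop as soon as their value reaches $L$. The resulting set has at most $b_i$ tasks and value less than $2L$. If it has at most two tasks, it is $L$-light. Otherwise, its last task has value less than $\frac L2$, so its value is less than $\frac{3L}2$. Rounding adds at most $\frac L2$, so it is again $L$-light.
\end{proof}

\begin{thm}\label{thm:mms}
The mechanism $\ML$ is truthful and $\frac16$-MMS. On inputs with slack capacities, it attains at least half of the optimal welfare.
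\end{thm}

\begin{proof}
By Lemma~\ref{lem:level}, we have $q(X_i)\ge L_i\ge s_i/6\ge MMS_i/6$.

Let the capacities be slack. A task that has an edge and is never reserved belongs to $F_i$, where $a_i$ is the last agent connected to it. Thus the optimal welfare is at most $\sum_i(q(Y_i)+q(F_i))\le2\sum_i q(X_i)$.

To prove truthfulness, fix the reports of the other agents, and use primes for the run in which $a_i$ reports $T_i'\subseteq T_i$ and $b_i'\le b_i$. The levels of the other agents are the same in both runs and $L_i'\le L_i$, so $n_i'\ge n_i$. The first $n-n_i'$ agents are the same in both runs and reserve the same sets. In the truthful run, they are followed by $n_i'-n_i$ agents, whom we call \emph{intermediate}, and then by $a_i$. Hence a task of $S_i'$ belongs to $S_i$ unless an intermediate agent reserves it in the truthful run. We consider the three possible forms of $X_i'$.
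\begin{enumerate}
\item $X_i'=F_i'$. No intermediate agent reports a task of $F_i'$, and neither does any agent that follows $a_i$ in the truthful run. So $F_i'$ is a candidate for $F_i$, and $q(F_i)\ge q(F_i')$.
\item $X_i'$ is an option of type (a). If $L_i'=L_i$, there are no intermediate agents, and $X_i'$ is also an option in the truthful run. If $L_i'<L_i$, then $q(X_i')\le2L_i'\le L_i\le q(Y_i)$.
\item $X_i'$ is option (b), with value $z$. If $z\le L_i$, we conclude by Lemma~\ref{lem:level}. Let $z>L_i$. The set $S_i'$ contains at least $n_i'$ tasks of value at least $z$. An intermediate agent reserves either a single task or a set of value at most $2L_i<2z$, so it reserves at most one of these tasks. Thus at least $n_i$ of them belong to $S_i$, and option (b) has value at least $z$ in the truthful run.
\end{enumerate}
In every case, $q(X_i)\ge q(X_i')$.
\end{proof}

\section{An Exact Mechanism for Three Agents}

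With at most three agents and public slack capacities, no approximation is needed, although round robin is manipulable in this case. For every non-empty $I\subseteq A$, let the \emph{class} of $I$ be the set of tasks reported exactly by the agents in $I$. The mechanism $\MC$ deals the tasks of each class cyclically to the agents of $I$, from the best task to the worst. The agents are taken by increasing index if $|I|=3$, and by decreasing index otherwise.

\begin{thm}\label{thm:three}
In the EMS with $n\le3$ and slack capacities, $\MC$ is truthful, optimal, and EF1.
\end{thm}

\begin{proof}
Every task with an edge is matched, so $\MC$ is optimal. When $a_i$ hides a task, the task moves to a class that does not involve $a_i$. The classes that involve $a_i$ can therefore only shrink, and $a_i$ receives the tasks in the same positions of each of them. Thus its utility does not grow.

Now let $i\neq k$. Agent $a_i$ values a task of $X_k$ only if its class involves both agents. In a class where $a_i$ is served before $a_k$, the $h$-th task of $a_i$ is better than the $h$-th task of $a_k$. There is at most one class in which $a_k$ is served before $a_i$. There, the $h$-th task of $a_i$ is better than the $(h+1)$-th task of $a_k$. Removing the first task of $a_k$ in that class, if there is one, eliminates the envy.
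\end{proof}

\section{Agent-Dependent Values and Non-existing Edges}

Finally, we extend $\MA$ to the valuations and the strategies of the private graph model of \cite{DG}. Task $t_j$ now has a public value $q_{ij}>0$ for agent $a_i$. An agent can report any set of tasks and any capacity in $\{1,\dots,m\}$. Its utility is $v_i(X_i)$, computed with the values $q_{ij}$ and with its true $T_i$ and $b_i$. In both the schedule and Algorithm~\ref{alg:main}, each agent ranks the tasks by its own public values, and its prefixes refer to this ranking.

\begin{thm}\label{thm:ext}
With agent-dependent public values and unrestricted reports of edges and capacities, $\MA$ returns a $b$-matching of the reported instance, is truthful, and is $\alpha$-EF1, for every $\alpha\in(0,\frac12)$. The number of tasks that it matches is at least a $1/K_\alpha$ fraction of the maximum, and at least a $1-2\alpha$ fraction if the capacities are slack.
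\end{thm}

\begin{proof}
Every comparison of tasks in the proofs of Lemmas~\ref{lem:stab}--\ref{lem:count} and of Theorems~\ref{thm:feas} and~\ref{thm:envy} uses the ranking of a single agent. These results thus hold unchanged. The bounds on the number of matched tasks follow from Lemma~\ref{lem:count} with $W=T$.

For truthfulness, take any report of $a_i$, and let $z_1,\dots,z_p\in T_i$, with $p\le b_i$, be the received tasks that determine its utility, from the best to the worst. Under any report, $a_i$ picks in the order of its public ranking. So $z_h$ is picked at a step $h'\ge h$ and belongs to $P_i^{r(h)}$. The pools do not depend on the report of $a_i$, and Lemma~\ref{lem:dom} concludes the proof.
\end{proof}

Notice that, in this extension, the efficiency guarantee concerns the number of matched tasks and not their weight.

\section{Conclusion and Future Work}

In this paper, we showed that, when the values of the tasks are public and common, a deterministic truthful mechanism for the MVbM problem can be approximately fair without giving up more than a constant factor of the welfare. The mechanism $\MA$ is $\alpha$-EF1, for any $\alpha<\frac12$, and has a constant approximation ratio. The mechanism $\ML$ is $\frac16$-MMS and, with slack capacities, attains half of the optimal welfare.

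The main open question is whether exact EF1 is compatible with truthfulness and a constant approximation ratio for any number of agents. Our method stops at $\frac12$ because the number of simulated turns has to double from one round to the next. We also do not know whether Theorem~\ref{thm:three} extends to four agents. Finally, it would be interesting to find a single truthful mechanism with the guarantees of both $\MA$ and $\ML$, and to decide whether a constant fraction of the MMS is attainable with agent-dependent public values.

\end{document}
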